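\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\diag{\mathop{\mathrm{diag}}\nolimits}
\def\Ker{\mathop{\mathrm{Ker}}\nolimits}
\def\Re{\mathop{\mathrm{Re}}\nolimits}

\begin{document}

\title{Exact conditions for stabilizability of consensus-based observer networks by constant local gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous-time linear time-invariant plant is observed by a network of full-order observers over a fixed weighted digraph. Every node transmits the same prescribed linear output of its estimate. We give necessary and sufficient conditions for the existence of constant local gains that stabilize the estimation errors. No assumption is made on the connectivity of the graph or on the transmitted output, and no states are added to the observers. More precisely, we identify a polynomial that divides the characteristic polynomial of the error dynamics for all gains, and prove that all remaining eigenvalues can be moved arbitrarily far to the left. This determines the best achievable convergence rate. On strongly connected graphs, the collective detectability property introduced by Ugrinovskii turns out to be equivalent to the existence of the gains.
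\end{abstract}

\section{Introduction}

In consensus-based distributed estimation, each node corrects its estimate of the plant state using two signals: its own measurement residual, and the disagreement between its estimate and those of its neighbours. When communication is limited, the nodes exchange only an output $H\hat x_i$ of their estimates. A basic question is for which plants, sensors, graphs and matrices $H$ the correction gains can be chosen so that all estimates converge.

Ugrinovskii~\cite{U13} studied this question through the detectability of one large matrix pair formed from all measurements and interconnections. The main theorem of that paper gives local conditions for this collective detectability on graphs with a spanning tree. However, collective detectability provides an output injection that uses the signals of all nodes, whereas the network can only implement a block-diagonal one. As noted in~\cite[Remark~2]{U14}, the property is necessary but not sufficient for local gains to exist.

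Later work constructed convergent observers under joint detectability or observability, with the messages left to the designer. Park and Martins~\cite{PM} and Wang and Morse~\cite{WM} use the theory of decentralized fixed modes~\cite{WD,AC}. This theory produces dynamic compensators, so their observers have additional states. Designs without additional states were obtained in continuous time in~\cite{KSC,HTWS,WLAM} and in discrete time in~\cite{MS}; see~\cite{FVGY,KLS} for recent developments. In particular, for $H=I$, a strongly connected graph and a jointly observable plant, constant gains achieve any convergence rate~\cite[Theorem~6]{HTWS}. These designs rely on a node receiving its neighbours' estimates of the part of the state that it cannot observe. The same holds for the observer with rank-deficient coupling in~\cite{LS}. For a prescribed $H$, the Riccati designs of~\cite{Tuna,LDCH} synchronize identical systems, but observers with different sensors are not identical. We know of no earlier exact condition for the existence of constant gains with a general prescribed $H$.

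This paper gives such a condition, for continuous-time plants, arbitrary fixed digraphs and an arbitrary matrix $H$ common to all nodes. Let $\mathcal C_i$ be the undetectable subspace of node $i$, and let $\mathcal O_H$ be the subspace unobservable through $H$. Theorem~\ref{T.cond} states that stabilizing constant gains exist if and only if
\[
\mathcal C_i\cap\mathcal O_H=\{0\}
\quad\text{and}\quad
\bigcap_{j\in\mathbf S}(\mathcal C_j+\mathcal O_H)=\mathcal O_H
\]
for every node $i$ and every source component $\mathbf S$ of the graph. It follows from our main result, Theorem~\ref{T.main}, which determines with multiplicities the eigenvalues that no gains can move, and shows that all the others can be made arbitrarily fast. One consequence is that replacing $H=I$ by any $H$ with $(H,A)$ detectable, where $A$ is the state matrix, never destroys stabilizability. The results also correct the sufficient conditions of~\cite{U13}; see Section~\ref{S.mot}.

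The proof uses several known ideas. Strongly coupled systems follow a weighted average of their dynamics, called the emergent or blended dynamics~\cite{PL,LS}. Mismatches at the end of a chain of integrators can be dominated by high-gain scaling~\cite{EK}. In cyclic pursuit, one negative gain can move the rendezvous point outside the convex hull of the initial positions~\cite{SG}. The difficulty in our setting is that the blended dynamics depend nonlinearly on the measurement gains. We remove it by using one negative coupling gain to make all averaging weights large, while the measurement gains are made correspondingly small. In the limit only a linearization remains, and we show that its spectrum can be assigned.

Section~\ref{S.form} states the problem. Section~\ref{S.main} contains the results and their proofs. Section~\ref{S.ex} gives an example, and Section~\ref{S.concl} concludes.

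\paragraph*{Notation}
Transposition is denoted by $'$, the Kronecker product by $\otimes$, and the vector of ones by $\mathbf 1$. The $i$th canonical basis vector is $d_i$, and $\diag[P_i]$ is the block-diagonal matrix with blocks $P_i$. The product of subspaces is their Cartesian product. If $\mathcal X$ is an $A$-invariant subspace or a quotient of two such subspaces, $\chi(\mathcal X)$ is the characteristic polynomial of the map induced on it by $A$, with $\chi(\{0\})=1$. Eigenvalues are counted with algebraic multiplicity, and those with $\Re\lambda\ge0$ are called unstable.

\section{The problem formulation}\label{S.form}

\subsection{Graph theory}

Let $\mathbf G$ be a digraph on $\mathbf V=\{1,\ldots,N\}$ without self-loops. The weight $\mathbf a_{ij}$ is positive if there is an edge from $j$ to $i$, and is zero otherwise. The Laplacian $\mathcal L$ has off-diagonal entries $-\mathbf a_{ij}$ and zero row sums. For $\mathbf T\subseteq\mathbf V$, the corresponding principal submatrix is $\mathcal L_{\mathbf T}$.

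A \emph{component} means a strongly connected component. It is a \emph{source} if no edge enters it from outside. We use three standard facts.
\begin{enumerate}[(G1)]
\item After renumbering the nodes, $\mathcal L$ is block triangular, with one diagonal block $\mathcal L_{\mathbf S}$ for each component $\mathbf S$. If $\mathbf S$ is a source, $\mathcal L_{\mathbf S}$ is the Laplacian of the subgraph on $\mathbf S$.
\item If every node of $\mathbf T$ is reachable from a node outside $\mathbf T$, all eigenvalues of $\mathcal L_{\mathbf T}$ have positive real parts.
\item If $\mathbf G$ is strongly connected and $N\ge2$, then $\Ker\mathcal L$ is spanned by $\mathbf 1$, and the minors $\theta_i=\det\mathcal L_{\mathbf V\setminus\{i\}}$ are positive and satisfy $\theta'\mathcal L=0$.
\end{enumerate}
Fact (G2) follows from Gershgorin's theorem and the maximum principle. It implies (G3), since the adjugate of $\mathcal L$ is then $\mathbf 1\theta'$.

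\subsection{The distributed stabilization problem}

Consider the plant $\dot x=Ax$, $x\in\mathbf R^n$, with measurements $y_i=C_ix$, and the observers
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_i\sum_{j}\mathbf a_{ij}(H\hat x_j-H\hat x_i).
\end{equation}
The real matrices $A$, $C_i$, $H$ and the weights are given. The stacked error $e$, with blocks $e_i=x-\hat x_i$, satisfies $\dot e=\mathcal Ae$, where
\begin{equation}\label{err}
\mathcal A=\diag[A-L_iC_i]-\diag[K_i](\mathcal L\otimes H).
\end{equation}
By \emph{gains} we mean real constant matrices $L_i,K_i$, $i\in\mathbf V$. The problem is to decide whether some gains make $\mathcal A$ Hurwitz, and to find the achievable decay rates.

Put $\bar A=I_N\otimes A$, $\bar C=\diag[C_i]$ and $\bar H=\mathcal L\otimes H$. The network is \emph{collectively detectable}~\cite{U13,U14} if $([\bar C',\bar H']',\bar A)$ is detectable.

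We write $\mathcal N_i$ and $\mathcal O_H$ for the unobservable subspaces of $(C_i,A)$ and $(H,A)$. The undetectable subspace of $(C_i,A)$ is $\mathcal C_i=\mathcal N_i\cap\mathcal X^+$, where $\mathcal X^+$ is the spectral subspace of the unstable eigenvalues of $A$.

\subsection{Motivating examples}\label{S.mot}

Theorem~2 of~\cite{U13}, as stated in the arXiv version, asserts collective detectability when $\mathbf G$ has a spanning tree, $\bigcap_i\mathcal C_i=\{0\}$, and $\mathcal C_i\cap\mathcal O_H=\{0\}$ for all $i$. These conditions are not enough. Take two nodes linked in both directions, and
\[
A=0_{2\times2},\quad H=[1~~0],\quad C_1=[0~~1],\quad C_2=[1~~{-1}].
\]
Then $\mathcal C_1$, $\mathcal C_2$ and $\mathcal O_H$ are three distinct lines, so the conditions hold. Yet $e_1=d_1$, $e_2=d_1+d_2$ is an undetectable state, because $C_ie_i=0$ and $He_1=He_2$. The two nodes make different errors that look the same through $H$.

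The graph condition needs attention as well. Theorem~4 of~\cite{U13} assumes that $(H,A)$ is observable and that the $\mathcal C_i$ intersect trivially over each maximal reachable subgraph. Take $A=0_{2\times2}$, $H=I$, and unit edges from nodes 1 and 2 to node 3. Let $\mathcal C_1,\mathcal C_2,\mathcal C_3$ be spanned by $d_1$, $d_2$, $d_1+d_2$. The assumptions hold on $\{1,3\}$ and $\{2,3\}$, but $(d_1,d_2,(d_1+d_2)/2)$ is undetectable.

These examples suggest comparing the subspaces $\mathcal C_i$ modulo $\mathcal O_H$, and doing so within each source component.

\section{The Main Results}\label{S.main}

\subsection{Geometric description of the fixed modes}

Let $\pi:\mathbf R^n\to\mathbf R^n/\mathcal O_H$ be the quotient map and let $\mathcal D_i=\mathcal N_i\cap\mathcal O_H$. Define
\begin{equation}\label{phi}
\varphi=\prod_{i=1}^N\chi(\mathcal D_i)
\prod_{\mathbf S\ \mathrm{source}}\chi\Big(\bigcap_{i\in\mathbf S}\pi\mathcal N_i\Big).
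\end{equation}

\begin{theorem}\label{T.nec}
For all gains, $\varphi(s)$ divides $\det(sI-\mathcal A)$.
\end{theorem}

\emph{Proof: }
By (G1), $\mathcal A$ is block triangular with diagonal blocks
\begin{equation}\label{AS}
\mathcal A_{\mathbf S}=\diag[A-L_iC_i]_{i\in\mathbf S}
-\diag[K_i]_{i\in\mathbf S}(\mathcal L_{\mathbf S}\otimes H).
\end{equation}
If the component $\mathbf S$ is not a source, let $\mathcal Z_{\mathbf S}=\prod_{i\in\mathbf S}\mathcal D_i$. If it is a source, let
\[
\mathcal Z_{\mathbf S}=\Big\{(x_i)\in\prod_{i\in\mathbf S}\mathcal N_i:\ \pi x_i=\pi x_j\ \text{for all } i,j\in\mathbf S\Big\}.
\]
In both cases $\mathcal Z_{\mathbf S}$ is invariant under $I\otimes A$, and is annihilated by $\diag[C_i]_{i\in\mathbf S}$ and by $\mathcal L_{\mathbf S}\otimes H$. Hence $\mathcal A_{\mathbf S}=I\otimes A$ on $\mathcal Z_{\mathbf S}$.

For a source, the map sending $(x_i)\in\mathcal Z_{\mathbf S}$ to the common value $\pi x_i$ intertwines $I\otimes A$ with the map induced by $A$. Its kernel is $\prod_{i\in\mathbf S}\mathcal D_i$ and its image is $\bigcap_{i\in\mathbf S}\pi\mathcal N_i$. Therefore the product over all components of the characteristic polynomials of $\mathcal A_{\mathbf S}|\mathcal Z_{\mathbf S}$ equals $\varphi$.
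\hfill$\Box$

To prove a converse, fix $\alpha>0$ so large that all eigenvalues of $A$ satisfy $\Re\lambda>-\alpha$. Call an eigenvalue \emph{slow} if $\Re\lambda\ge-\alpha$, and let $m(P)$ be the number of slow eigenvalues of a square matrix $P$. This number is additive over the diagonal blocks of a block triangular matrix, and it does not increase under sufficiently small perturbations. Our goal is to find gains with $m(\mathcal A)\le\deg\varphi$.

The following lemma is known~\cite{Tuna,LDCH}; we include its short proof.

\begin{lemma}\label{L.ric}
Let $(E,J)$ be a real observable pair, let $\beta\ge0$, and let $\mu_1,\ldots,\mu_r$ have positive real parts. There is a real matrix $G$ such that all eigenvalues of $J-\mu_jGE$, $j=1,\ldots,r$, have real parts less than $-\beta$.
\end{lemma}

\emph{Proof: }
Put $J_\beta=J+\beta I$ and let $P>0$ solve $J_\beta P+PJ_\beta'-PE'EP+I=0$. Take $G=cPE'$, where $2c\Re\mu_j\ge1$ for all $j$. Then $(J_\beta-\mu_jGE)P+P(J_\beta-\mu_jGE)^*\le-I$.
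\hfill$\Box$

\subsection{Strongly connected graphs with observable interconnections}

Throughout this subsection, $\mathbf G$ is strongly connected, $N\ge2$, and $(H,A)$ is observable. Put
\[
C=[C_1'~\ldots~C_N']',\qquad \mathcal N=\bigcap_{i=1}^N\mathcal N_i .
\]

The first step is to show that the averaging weights of a stable consensus protocol can all be made large in magnitude. It extends to general digraphs the effect found for cycles in~\cite{SG}.

\begin{lemma}\label{L.w}
For every $\rho>0$ there are real numbers $\kappa_i$ such that $M=\diag[\kappa_i]\mathcal L$ has the following properties.
\begin{enumerate}[(i)]
\item Zero is a simple eigenvalue of $M$, and all other eigenvalues have positive real parts.
\item The vector $w$ defined by $w'M=0$, $w'\mathbf 1=1$ satisfies $|w_i|\ge\rho$ for all $i$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
For $\tau>0$ and $\sigma\ge0$, set $\kappa_2=\tau$, $\kappa_j=1$ for $j\ge3$, and
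\[
\kappa_1=-\frac{\theta_1}{\sigma+\theta_2/\tau+\sum_{j\ge3}\theta_j}.
\]
Then $\sum_i\theta_i/\kappa_i=-\sigma$. We have $M\mathbf 1=0$, and the sum of the principal minors of $M$ of order $N-1$ is
\begin{equation}\label{minors}
\Big(\prod_j\kappa_j\Big)\sum_i\frac{\theta_i}{\kappa_i}=\sigma\tau|\kappa_1|.
\end{equation}
This is the product of the $N-1$ eigenvalues that remain after one zero eigenvalue is removed.

First let $\sigma=0$. As $\tau\to0$, the first two rows of $M$ tend to zero and the others do not change. By (G2) with $\mathbf T=\{3,\ldots,N\}$, we can fix $\tau>0$ so that $M$ has $N-2$ eigenvalues with positive real parts. By~(\ref{minors}), the other two are zero.

Now let $\sigma>0$ be small. The $N-2$ eigenvalues stay in the open right half-plane and are separated from the two near the origin. They form a set closed under conjugation, so their product is positive. One of the other two eigenvalues is zero, and by~(\ref{minors}) the last one is real and positive. This proves (i).

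By (G3), $w_i=-\theta_i/(\sigma\kappa_i)$. Each $\kappa_i$ has a finite nonzero limit as $\sigma\to0$, so (ii) holds for small $\sigma$.
\hfill$\Box$

Next we introduce coordinates in which all nodes are chains of integrators and differ only at the ends of the chains. We use a cyclic decomposition of a classical kind; cf.~\cite{Wonham}.

\begin{lemma}\label{L.flag}
There are $A$-invariant subspaces $\mathbf R^n=\mathcal X_0\supset\mathcal X_1\supset\cdots\supset\mathcal X_q=\{0\}$ and rows $h_1,\ldots,h_q$ in the row space of $H$ with the following property. Let $\psi_k$ be the minimal polynomial of $A|\mathcal X_{k-1}$ and let $\nu_k=\deg\psi_k$. Then the functionals $h_kA^j$, $0\le j<\nu_k$, are linearly independent on $\mathcal X_{k-1}$, and $\mathcal X_k$ is their common kernel in $\mathcal X_{k-1}$.
\end{lemma}

\emph{Proof: }
Suppose $\mathcal X_{k-1}\ne\{0\}$ has been constructed. For each monic irreducible real factor $p$ of $\psi_k$, the subspace $(\psi_k/p)(A)\mathcal X_{k-1}$ is nonzero and invariant. By observability, it is not contained in $\Ker H$. A real vector space is not a finite union of proper subspaces, so some $h_k$ in the row space of $H$ annihilates none of these subspaces.

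The polynomials $\psi$ with $h_k\psi(A)\mathcal X_{k-1}=\{0\}$ form an ideal that contains $\psi_k$ and none of the $\psi_k/p$. It is therefore generated by $\psi_k$, which gives the independence. The common kernel $\mathcal X_k$ is invariant because $\psi_k(A)\mathcal X_{k-1}=\{0\}$. Its codimension in $\mathcal X_{k-1}$ is $\nu_k\ge1$, so the construction terminates.
\hfill$\Box$

Write $[h_1'~\ldots~h_q']'=RH$. For $\Delta\in\mathbf R^{n\times n}$, let $T(\Delta)$ be the $n\times n$ matrix whose $k$th block of rows consists of
\[
h_k,\ h_k(A+\Delta),\ \ldots,\ h_k(A+\Delta)^{\nu_k-1}.
\]
By Lemma~\ref{L.flag}, $T(0)$ is invertible. Let $J$ be block diagonal with upper shift blocks of sizes $\nu_1,\ldots,\nu_q$. Let the $k$th row of $E$ select the first coordinate of block $k$, and let $B=[b_1~\ldots~b_q]$, where $b_k$ is the last unit vector of block $k$. The pair $(E,J)$ is observable. Whenever $T(\Delta)$ is invertible,
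\begin{align}
\Phi(\Delta)&\triangleq T(\Delta)(A+\Delta)T(\Delta)^{-1}=J+BF(\Delta),\label{Phi}\\
ET(\Delta)&=RH,\label{ET}
\end{align}
where the $k$th row of $F(\Delta)$ is
\[
f_k(\Delta)=h_k(A+\Delta)^{\nu_k}T(\Delta)^{-1}.
\]
These functions are smooth near $\Delta=0$. We denote their derivatives at zero in the direction $\Delta$ by $\partial\Phi(\Delta)$ and $\partial f_k(\Delta)$; they are linear in $\Delta$.

The next lemma is a pole assignment result for the linearization of $\Phi$ along output injections.

\begin{lemma}\label{L.lin}
There is a real matrix $\Lambda$ such that $A_*=\Phi(0)+\partial\Phi(\Lambda C)$ satisfies $m(A_*)\le\dim\mathcal N$.
\end{lemma}

\emph{Proof: }
Choose the basis of the state space so that $T(0)=I$. Then $\Phi(0)=A$, and $\mathcal X_k$ consists of the vectors whose first $k$ blocks vanish. Write $\psi_k(s)=\sum_{j=0}^{\nu_k}c_{kj}s^j$. The row $f_k(0)=h_kA^{\nu_k}$ vanishes on $\mathcal X_k$, so it is supported on the first $k$ blocks. Since $\psi_k(A)\mathcal X_{k-1}=\{0\}$, its $k$th block is $-[c_{k0}~\ldots~c_{k,\nu_k-1}]$. Differentiating the identity $f_k(\Delta)T(\Delta)=h_k(A+\Delta)^{\nu_k}$ gives
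\begin{equation}\label{df}
\partial f_k(\Delta)=\frac{d}{dt}\Big[h_k(A+t\Delta)^{\nu_k}-f_k(0)T(t\Delta)\Big]_{t=0}.
\end{equation}
We draw three conclusions from~(\ref{df}).

(a) \emph{For every $\Lambda$, the row $\partial f_k(\Lambda C)$ vanishes on $\mathcal N$.} Indeed, for $x\in\mathcal N$ we have $(A+t\Lambda C)^jx=A^jx$ for all $j$. The bracket in~(\ref{df}) applied to $x$ is then independent of $t$.

(b) \emph{If the range of $\Delta$ lies in $\mathcal X_{k-1}$, then $\partial f_l(\Delta)=0$ for $l<k$.} In this case $h_lA^j\Delta=0$ for all $l<k$ and all $j$. Hence $h_l(A+t\Delta)^j=h_lA^j$, and the first $k-1$ blocks of rows of $T(t\Delta)$ are independent of $t$. The claim follows from the support of $f_l(0)$.

(c) \emph{Let $g$ be a functional on $\mathcal X_{k-1}$ that vanishes on $\mathcal N\cap\mathcal X_{k-1}$. There is a matrix $\Lambda^k$ with range in $\mathcal X_{k-1}$ such that $\partial f_k(\Lambda^kC)=g$ on $\mathcal X_{k-1}$.} To see this, let $\Delta$ have range in $\mathcal X_{k-1}$. As in (b), only the $k$th block of $T(t\Delta)$ contributes to~(\ref{df}), so
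\begin{align*}
\partial f_k(\Delta)&=\frac{d}{dt}\Big[h_k\psi_k(A+t\Delta)\Big]_{t=0}\\
&=\sum_{a=0}^{\nu_k-1}h_k\psi_{ka}(A)\,\Delta A^a,
\end{align*}
where $\psi_{ka}(s)=\sum_{j>a}c_{kj}s^{j-1-a}$ is monic of degree $\nu_k-1-a$. By Lemma~\ref{L.flag}, the $\nu_k$ rows $h_k\psi_{ka}(A)$ are independent on $\mathcal X_{k-1}$. We can therefore prescribe the rows $r_a=h_k\psi_{ka}(A)\Lambda^k$ freely, and obtain
\[
\partial f_k(\Lambda^kC)=\sum_{a=0}^{\nu_k-1}r_aCA^a .
\]
The minimal polynomial of $A|\mathcal X_{k-1}$ has degree $\nu_k$. Hence the common kernel in $\mathcal X_{k-1}$ of the matrices $CA^a$, $a<\nu_k$, is $\mathcal N\cap\mathcal X_{k-1}$. Their rows thus span all functionals on $\mathcal X_{k-1}$ that vanish on this subspace, which proves (c).

We now assign the spectrum. Let $\mathcal Y_k=\mathcal X_k+(\mathcal N\cap\mathcal X_{k-1})$, an $A$-invariant subspace. On $\mathcal X_{k-1}/\mathcal X_k$, the pair $(A,b_k)$ is in controllable companion form. It is therefore also controllable on $\mathcal X_{k-1}/\mathcal Y_k$. Choose a functional $g_k$ on $\mathcal X_{k-1}$, vanishing on $\mathcal Y_k$, such that $A+b_kg_k$ has no slow eigenvalues on $\mathcal X_{k-1}/\mathcal Y_k$.

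Using (a) and (c), choose $\Lambda^1,\ldots,\Lambda^q$ in turn, with the range of $\Lambda^k$ in $\mathcal X_{k-1}$, so that
\[
\partial f_k(\Lambda^kC)=g_k-\sum_{l<k}\partial f_k(\Lambda^lC)\quad\text{on }\mathcal X_{k-1}.
\]
Put $\Lambda=\sum_k\Lambda^k$. By (b), $\partial f_k(\Lambda C)=g_k$ on $\mathcal X_{k-1}$ for every $k$. In particular, $\partial f_k(\Lambda C)$ vanishes on $\mathcal X_k$. Since $b_l\in\mathcal X_k$ for $l>k$, the matrix
\[
A_*=A+\sum_kb_k\,\partial f_k(\Lambda C)
\]
leaves every $\mathcal X_k$ invariant and induces $A+b_kg_k$ on $\mathcal X_{k-1}/\mathcal X_k$. The number of its slow eigenvalues on this quotient is at most
\[
\dim(\mathcal Y_k/\mathcal X_k)=\dim(\mathcal N\cap\mathcal X_{k-1})-\dim(\mathcal N\cap\mathcal X_k).
\]
Summing over $k$ completes the proof.
\hfill$\Box$

The last lemma is a blended dynamics result in the spirit of~\cite{PL,LS}, with the scaling of~\cite{EK}. It allows weights of either sign.

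\begin{lemma}\label{L.hg}
Let $M=\diag[\kappa_i]\mathcal L$ satisfy property (i) of Lemma~\ref{L.w}, and let $w'M=0$, $w'\mathbf 1=1$. Fix $L_1,\ldots,L_N$ such that $T(\Delta_i)$ is invertible for each $\Delta_i=-L_iC_i$, and put
\[
A_w=\sum_{i=1}^Nw_i\Phi(\Delta_i).
\]
There are gains $K_i(\epsilon)$ such that, as $\epsilon\to0^+$, $n$ eigenvalues of $\mathcal A$ converge to those of $A_w$ and the real parts of the others tend to $-\infty$.
\end{lemma}

\emph{Proof: }
By Lemma~\ref{L.ric}, choose $G$ so that $J-\mu GE$ is Hurwitz for every nonzero eigenvalue $\mu$ of $M$. For $0<\epsilon\le1$, let $\Omega$ be the diagonal matrix whose $k$th block is $\diag[\epsilon^{\nu_k-1},\ldots,\epsilon,1]$, and put
\[
G_\epsilon=\epsilon^{-1}\Omega\,G\diag[\epsilon^{1-\nu_1},\ldots,\epsilon^{1-\nu_q}].
\]
Then $\|\Omega\|=1$ and
\begin{equation}\label{scale}
\begin{gathered}
\Omega^{-1}J\Omega=\epsilon^{-1}J,\qquad \Omega^{-1}B=B,\\
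\Omega^{-1}G_\epsilon E\,\Omega=\epsilon^{-1}GE .
\end{gathered}
\end{equation}
Define
\begin{equation}\label{K}
K_i(\epsilon)=\kappa_iT(\Delta_i)^{-1}G_\epsilon R .
\end{equation}
Let $z_i=T(\Delta_i)e_i$ and $\Gamma=\diag[F(\Delta_i)]$. By~(\ref{ET}), $RHe_j=Ez_j$ for all $j$. Together with~(\ref{Phi}), this gives
\[
\dot z=\big(I\otimes J+(I\otimes B)\Gamma-M\otimes G_\epsilon E\big)z .
\]
Let the columns of $U$ be a basis of $\Ker w'$. The inverse of $[\mathbf 1~~U]$ has first row $w'$; denote its remaining rows by $V$. The eigenvalues of $VMU$ are the nonzero eigenvalues of $M$. Hence
\[
Y=I\otimes J-(VMU)\otimes GE
\]
is Hurwitz. Substitute $z=(\mathbf 1\otimes I)\xi+(U\otimes\Omega)\eta$. By~(\ref{scale}), $\mathcal A$ is similar to
\[
P=\begin{bmatrix}A_w&P_{12}\\ P_{21}&\epsilon^{-1}Y+P_{22}\end{bmatrix},
\]
where
\begin{align*}
P_{12}&=(w'\otimes B)\Gamma(U\otimes\Omega),\\
P_{21}&=(V\otimes B)\Gamma(\mathbf 1\otimes I),\\
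P_{22}&=(V\otimes B)\Gamma(U\otimes\Omega)
\end{align*}
are bounded as $\epsilon\to0$.

Since $\epsilon P\to\diag[0,Y]$, the real parts of $n(N-1)$ eigenvalues of $P$ tend to $-\infty$. Taking the Schur complement of the lower right block of $sI-P$ shows that
\[
\epsilon^{n(N-1)}\det(sI-P)\to\det(-Y)\det(sI-A_w)
\]
uniformly on bounded subsets of the complex plane. By Hurwitz's theorem, the other $n$ eigenvalues converge to those of $A_w$.
\hfill$\Box$

\begin{theorem}\label{T.strong}
Let $\mathbf G$ be strongly connected with $N\ge2$, and let $(H,A)$ be observable. There are gains such that $m(\mathcal A)\le\dim\bigcap_i\mathcal N_i$. Moreover, the measurement gains $L_i$ can be taken arbitrarily small in norm.
\end{theorem}

\emph{Proof: }
Take $\Lambda$ from Lemma~\ref{L.lin} and partition it so that $\Lambda C=\sum_i\Lambda_iC_i$. For a large $\rho$, take $\kappa_i$ and $w$ from Lemma~\ref{L.w}, and set
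\[
L_i=-\Lambda_i/w_i,\qquad \Delta_i=\Lambda_iC_i/w_i .
\]
These matrices are $O(1/\rho)$, so $T(\Delta_i)$ is invertible. Taylor's formula gives
\[
w_i\Phi(\Delta_i)=w_i\Phi(0)+\partial\Phi(\Lambda_iC_i)+O(1/|w_i|),
\]
with a constant independent of $\rho$. Since $\sum_iw_i=1$, summation yields $A_w=A_*+O(1/\rho)$. Fix $\rho$ so large that $m(A_w)\le m(A_*)$ and the $L_i$ are as small as required. Lemma~\ref{L.hg} with a sufficiently small $\epsilon$ then gives
\[
m(\mathcal A)\le m(A_w)\le m(A_*)\le\dim\mathcal N .
\]
\hfill$\Box$

\subsection{Arbitrary graphs and interconnections}

We now drop all assumptions on $\mathbf G$ and $(H,A)$.

\begin{theorem}\label{T.main}
For every $\alpha>0$ there are gains such that
\[
\det(sI-\mathcal A)=\varphi(s)\,r(s),
\]
where $\varphi$ is given by~(\ref{phi}) and all zeros of the polynomial $r$ have real parts less than $-\alpha$.

Consequently, if $\varphi=1$, every exponential decay rate is achievable. Otherwise, the minimum over all gains of the spectral abscissa of $\mathcal A$ is attained and equals $\max\{\Re\lambda:\varphi(\lambda)=0\}$.
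\end{theorem}

\emph{Proof: }
Increasing $\alpha$ only strengthens the claim, so we may assume as before that all eigenvalues of $A$ are slow. Then all zeros of $\varphi$ are slow. By Theorem~\ref{T.nec} and its proof, it suffices to achieve
\begin{equation}\label{goal}
m(\mathcal A_{\mathbf S})\le\dim\mathcal Z_{\mathbf S}
\end{equation}
for each component $\mathbf S$. Distinct blocks~(\ref{AS}) involve distinct gains, so we fix one component.

We first reduce the problem to an observable pair. Let $\tilde A$ and $\tilde H$ be the maps induced by $A$ and $H$ on $\tilde{\mathcal X}=\mathbf R^n/\mathcal O_H$. The pair $(\tilde H,\tilde A)$ is observable.

For $i\in\mathbf S$, the restriction of $(C_i,A)$ to $\mathcal O_H$ has unobservable subspace $\mathcal D_i$. By pole assignment, there is a matrix $L_i^0$ with range in $\mathcal O_H$ such that $A_i=A-L_i^0C_i$ satisfies
\[
m(A_i|\mathcal O_H)=\dim\mathcal D_i .
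\]
The matrix $A_i$ induces $\tilde A$ on $\tilde{\mathcal X}$ and agrees with $A$ on $\mathcal N_i$. Let $\mathcal W_i$ be the spectral subspace of its slow eigenvalues. Then $\mathcal N_i\subseteq\mathcal W_i$ and $\dim\mathcal W_i=\dim\mathcal D_i+\dim\tilde{\mathcal X}$. The subspace $\mathcal W_i\cap\mathcal O_H$ is the slow spectral subspace of $A_i|\mathcal O_H$. It contains $\mathcal D_i$ and has the same dimension. Hence
\[
\mathcal W_i\cap\mathcal O_H=\mathcal D_i,\qquad \pi\mathcal W_i=\tilde{\mathcal X}.
\]
Since $C_i$ vanishes on $\mathcal D_i$, the formula $\tilde C_i\pi x=C_ix$, $x\in\mathcal W_i$, defines a map $\tilde C_i$ on $\tilde{\mathcal X}$. For $x\in\mathcal W_i$ we have $\tilde C_i\tilde A^j\pi x=C_iA_i^jx$. Output injection does not change the unobservable subspace, so the unobservable subspace of $(\tilde C_i,\tilde A)$ is $\pi\mathcal N_i$.

Let $\Pi_i:\tilde{\mathcal X}\to\mathcal W_i$ be a right inverse of $\pi|\mathcal W_i$. Given gains $\tilde L_i,\tilde K_i$ for the data $(\tilde A,\tilde C_i,\tilde H)$, let $\tilde{\mathcal A}_{\mathbf S}$ be the corresponding matrix~(\ref{AS}), and set
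\[
L_i=L_i^0+\Pi_i\tilde L_i,\qquad K_i=\Pi_i\tilde K_i .
\]
Then $\mathcal A_{\mathbf S}$ leaves invariant both subspaces
\[
\prod_{i\in\mathbf S}\mathcal D_i\ \subseteq\ \prod_{i\in\mathbf S}\mathcal W_i .
\]
On the smaller one it acts as $I\otimes A$. On the quotient of the two it acts as $\tilde{\mathcal A}_{\mathbf S}$. Modulo the larger one it acts as $\diag[A_i]$, which has no slow eigenvalues there. Therefore
\begin{equation}\label{count}
m(\mathcal A_{\mathbf S})=\sum_{i\in\mathbf S}\dim\mathcal D_i+m(\tilde{\mathcal A}_{\mathbf S}).
\end{equation}

If $\tilde{\mathcal X}=\{0\}$, this already proves~(\ref{goal}). Otherwise there are three cases.

If $\mathbf S$ is not a source, the eigenvalues of $\mathcal L_{\mathbf S}$ have positive real parts by (G2). Take $\tilde L_i=0$ and $\tilde K_i=G$, with $G$ given by Lemma~\ref{L.ric} for $(\tilde H,\tilde A)$, $\beta=\alpha$ and these eigenvalues. Then $\tilde{\mathcal A}_{\mathbf S}=I\otimes\tilde A-\mathcal L_{\mathbf S}\otimes G\tilde H$ has no slow eigenvalues.

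If $\mathbf S=\{i\}$ is a source, pole assignment for $(\tilde C_i,\tilde A)$ gives $m(\tilde{\mathcal A}_{\mathbf S})=\dim\pi\mathcal N_i$.

If $\mathbf S$ is a source with at least two nodes, Theorem~\ref{T.strong} gives $m(\tilde{\mathcal A}_{\mathbf S})\le\dim\bigcap_{i\in\mathbf S}\pi\mathcal N_i$.

In each case~(\ref{count}) implies~(\ref{goal}). The statements about the decay rate follow from the factorization and Theorem~\ref{T.nec}.
\hfill$\Box$

For $\lambda\in\mathbf C$, let $\mathcal V_i(\lambda)=\Ker(A-\lambda I)\cap\Ker C_i\subseteq\mathbf C^n$.

\begin{theorem}\label{T.cond}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item There are gains for which $\mathcal A$ is Hurwitz.
\item For every node $i$ and every source component $\mathbf S$,
\[
\mathcal C_i\cap\mathcal O_H=\{0\},\qquad
\bigcap_{j\in\mathbf S}(\mathcal C_j+\mathcal O_H)=\mathcal O_H .
\]
\item For every unstable eigenvalue $\lambda$ of $A$, every node $i$ and every source component $\mathbf S$,
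\[
\mathcal V_i(\lambda)\cap\Ker H=\{0\},\qquad
\bigcap_{j\in\mathbf S}H\mathcal V_j(\lambda)=\{0\}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof: }
By Theorems~\ref{T.nec} and~\ref{T.main}, (i) holds if and only if $\varphi$ has no unstable zeros.

The spectral projection onto $\mathcal X^+$ is a polynomial in $A$, so it preserves invariant subspaces and passes to the quotient by $\mathcal O_H$. Hence the unstable spectral subspaces of $\mathcal D_i$ and $\bigcap_{j\in\mathbf S}\pi\mathcal N_j$ are $\mathcal C_i\cap\mathcal O_H$ and $\bigcap_{j\in\mathbf S}\pi\mathcal C_j$. Statement (ii) says that they are all trivial. Thus (i) and (ii) are equivalent.

An eigenvector of $A$ is unobservable for an output matrix exactly when that matrix annihilates it. So $\lambda$ is a zero of $\chi(\mathcal D_i)$ if and only if $\mathcal V_i(\lambda)\cap\Ker H\ne\{0\}$. Suppose this happens for no $i$. Then $\varphi(\lambda)=0$ if and only if $\lambda$ is an eigenvalue of $I\otimes A$ on $\mathcal Z_{\mathbf S}$ for some source $\mathbf S$. This means that there are $x_j\in\mathcal V_j(\lambda)$, $j\in\mathbf S$, not all zero, with the same value of $Hx_j$. As $H$ is injective on each $\mathcal V_j(\lambda)$, such vectors exist if and only if $\bigcap_{j\in\mathbf S}H\mathcal V_j(\lambda)\ne\{0\}$. Thus (i) and (iii) are equivalent.
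\hfill$\Box$

\begin{remark}
If (iii) fails, the vectors in this proof give a nondecaying error trajectory along which both correction signals in~(\ref{obs}) vanish at the affected nodes. Time-varying gains, or linear compensators driven by these two signals, cannot remove this trajectory. They therefore stabilize no network that constant gains do not.
\end{remark}

The first corollary extends the known results for $H=I$ to all detectable pairs $(H,A)$.

\begin{corollary}\label{C.det}
If $(H,A)$ is detectable, stabilizing gains exist if and only if $\bigcap_{i\in\mathbf S}\mathcal C_i=\{0\}$ for every source $\mathbf S$. If $(H,A)$ is observable and $\bigcap_{i\in\mathbf S}\mathcal N_i=\{0\}$ for every source $\mathbf S$, every decay rate is achievable.
\end{corollary}

\emph{Proof: }
In the first case $H$ is injective on $\Ker(A-\lambda I)$ for each unstable $\lambda$. Condition (iii) of Theorem~\ref{T.cond} then reduces to $\bigcap_{i\in\mathbf S}\mathcal V_i(\lambda)=\{0\}$, the Hautus test for joint detectability of $\mathbf S$. In the second case $\varphi=1$.
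\hfill$\Box$

For instance, if all unstable eigenvalues of $A$ have geometric multiplicity one, then $(H,A)$ is detectable for a generic row $H$. One scalar signal per node then suffices for stabilization whenever full estimates do.

The second corollary identifies the graphs on which the criterion of~\cite{U13} is exact.

\begin{corollary}\label{C.coll}
If $\mathbf G$ is strongly connected, collective detectability is equivalent to the existence of stabilizing gains. If some edge of $\mathbf G$ joins two distinct components, this equivalence fails for suitable $A$, $C_i$, $H$.
\end{corollary}

\emph{Proof: }
Let $\mathbf G$ be strongly connected. A vector $(x_i)$ is unobservable for $([\bar C',\bar H']',\bar A)$ if and only if $x_i\in\mathcal N_i$ for all $i$ and, for every $j$, $HA^jx_i$ is independent of $i$. The unobservable subspace is thus $\mathcal Z_{\mathbf V}$, on which $\bar A$ has characteristic polynomial $\varphi$. The first claim follows from Theorems~\ref{T.nec} and~\ref{T.main}.

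In the second case, some source $\mathbf S$ has an outgoing edge. Take $n=1$, $A=0$, $H=1$, $C_i=0$ for $i\in\mathbf S$, and $C_i=1$ otherwise. An unobservable vector vanishes outside $\mathbf S$ and lies in $\Ker\mathcal L$. It is constant on $\mathbf S$, and the row of $\mathcal L$ at the end of the outgoing edge forces this constant to be zero. So the network is collectively detectable, while Theorem~\ref{T.cond}(ii) fails on $\mathbf S$.
\hfill$\Box$

\begin{remark}\label{R.Hi}
The proofs treat each block~(\ref{AS}) separately. Theorems~\ref{T.nec}, \ref{T.main} and~\ref{T.cond} therefore remain valid when node $i$ uses its own matrix $H_i$ in~(\ref{obs}), provided that $H_i$ is the same within each component. Each factor of $\varphi$ and each condition is then formed with the matrix of the component concerned.
\end{remark}

\section{Example}\label{S.ex}

Consider a directed ring of three nodes with unit weights, and
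\[
A=\diag[1,2,3],\qquad C_i=d_i',\qquad H=[1~~1~~1].
\]
Each node measures one of three unstable modes and transmits only the sum of its three estimates. By Corollary~\ref{C.det}, any decay rate is achievable.

No design certified by a Lyapunov function $\sum_ie_i'P_ie_i$, $P_i>0$, such as the one used in~\cite{HTWS}, can stabilize this network. Indeed, at $e=(d_2,d_3,d_1)$ we have $C_ie_i=0$ and $He_i=1$ for all $i$. For any gains, $\dot e=(2d_2,3d_3,d_1)$ at this point, and the derivative of the function equals
\[
4d_2'P_1d_2+6d_3'P_2d_3+2d_1'P_3d_1>0 .
\]

The construction of Section~\ref{S.main} proceeds as follows. Here $\theta=\mathbf 1$. Take $\kappa=(-1/(2+\sigma),1,1)$ with $\sigma>0$. The nonzero eigenvalues of $M$ have sum $2-1/(2+\sigma)$ and product $\sigma/(2+\sigma)$, so their real parts are positive. The weights are
\[
w=\sigma^{-1}(2+\sigma,\,-1,\,-1)' .
\]
We have $q=1$, and $\Phi(\Delta)$ is the companion matrix of the characteristic polynomial of $A+\Delta$. With $L_i=\ell_id_i$, the characteristic polynomial of $A_w$ is
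\[
(s-1)(s-2)(s-3)\Big(1+\sum_{i=1}^3\frac{w_i\ell_i}{s-i}\Big).
\]
It equals $(s+1)^3$ when $(w_i\ell_i)=(4,-27,32)$, that is, when
\[
\ell_1=\frac{4\sigma}{2+\sigma},\qquad \ell_2=27\sigma,\qquad \ell_3=-32\sigma .
\]
For $0<\sigma<1/27$, each matrix $A-L_iC_i$ is diagonal with distinct entries, so $T(\Delta_i)$ is invertible. By Lemma~\ref{L.hg}, the gains~(\ref{K}) stabilize the network for small $\epsilon$. Three eigenvalues tend to $-1$, and the real parts of the other six tend to $-\infty$. All three eigenvalues of every local matrix $A-L_iC_i$ remain positive.

\section{Conclusions}\label{S.concl}

For continuous-time observer networks on a fixed digraph with a common interconnection matrix, the zeros of the polynomial~(\ref{phi}) are the only obstruction to fast convergence. Constant local gains can move all other eigenvalues arbitrarily far to the left, and the existence of stabilizing gains is decided by one subspace condition per node and one per source component.

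The gains constructed here are computed from the whole network model and may be large. We make no claim about their sensitivity to noise or to errors in the edge weights. The case of different matrices $H_i$ within one strongly connected component is not covered and remains open.

\begin{thebibliography}{99}

\bibitem{U13}
V.~Ugrinovskii, ``Conditions for detectability in distributed consensus-based observer networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~2659--2664, 2013. Theorem numbers refer to arXiv:1303.6397.

\bibitem{U14}
V.~Ugrinovskii, ``Detectability of distributed consensus-based observer networks: An elementary analysis and extensions,'' arXiv:1409.2119, 2014.

\bibitem{PM}
S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~561--576, 2017.

\bibitem{WM}
L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. arXiv:1609.05800.

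\bibitem{WD}
S.-H. Wang and E.~J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, pp.~473--478, 1973.

\bibitem{AC}
B.~D.~O. Anderson and D.~J. Clements, ``Algebraic characterization of fixed modes in decentralized control,'' \emph{Automatica}, vol.~17, pp.~703--712, 1981.

\bibitem{KSC}
T.~Kim, H.~Shim, and D.~D. Cho, ``Distributed Luenberger observer design,'' in \emph{Proc. 55th IEEE CDC}, 2016, pp.~6928--6933.

\bibitem{HTWS}
W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019. Theorem numbers refer to arXiv:1708.01459.

\bibitem{WLAM}
L.~Wang, J.~Liu, B.~D.~O. Anderson, and A.~S. Morse, ``Split-spectrum based distributed state estimation for linear systems,'' arXiv:2210.01232, 2022.

\bibitem{MS}
A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018. arXiv:1608.01429.

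\bibitem{FVGY}
G.~Fattore, M.~E. Valcher, R.~Gao, and G.-H. Yang, ``Distributed observer design for discrete-time LTI systems via Jordan canonical form,'' arXiv:2605.00210, 2026.

\bibitem{KLS}
S.~Koo, J.~G. Lee, and H.~Shim, ``On stability of a distributed observer over switching networks: The case of commutative coupling,'' arXiv:2609.26065, 2026.

\bibitem{LS}
J.~G. Lee and H.~Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020. arXiv:1804.00638.

\bibitem{Tuna}
S.~E. Tuna, ``LQR-based coupling gain for synchronization of linear systems,'' arXiv:0801.3390, 2008.

\bibitem{LDCH}
Z.~Li, Z.~Duan, G.~Chen, and L.~Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~57, pp.~213--224, 2010.

\bibitem{PL}
E.~Panteley and A.~Lor\'{\i}a, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~3758--3773, 2017.

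\bibitem{EK}
F.~Esfandiari and H.~K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56, pp.~1007--1037, 1992.

\bibitem{SG}
A.~Sinha and D.~Ghose, ``Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents,'' \emph{IEEE Trans. Autom. Control}, vol.~51, pp.~1819--1824, 2006.

\bibitem{Wonham}
W.~M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd~ed. New York: Springer, 1985.

\end{thebibliography}

\end{document}
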